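# Equilibrium efficiency of modified convex hull pricing in fixed load power markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strategic bidding by generators with non-convex costs in a fixed load power market. The market uses least cost dispatch and can cover any part of the load from a backstop supply at a constant unit cost. Efficiency is measured by the cost saved relative to the backstop. In a single-period uninode market, modified convex hull pricing, which compensates lost profit only for attainable outputs, retains at least 1/6 of the optimal expected savings in every Bayes–Nash or coarse correlated equilibrium without below-cost offers. If two thirds of the profit computed from each offer is returned to the load, it retains at least 1/4 with no condition on the offers. No positive fraction is guaranteed by ordinary convex hull pricing or, in the presence of inflexible units, by non-confiscatory methods that pay nothing to idle units. For a uninode market with $T$ periods, we add a price floor that gives the corresponding fractions $1/(8T-2)$ and, with a larger returned share, $1/(4T)$. This order is the best possible for methods that reproduce marginal pricing in convex markets. Without the floor the order is $1/T^2$.

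## 1. Introduction

When generators have start-up costs or minimum output limits, there may be no uniform price at which all of them willingly follow the least cost dispatch. Market designs therefore combine a price with uplift payments; Liberopoulos and Andrianesis (2016) review the proposals. The method of O'Neill et al. (2005) and the usual make-whole rules pay only the units that run. Convex hull pricing (CHP), developed by Hogan and Ring (2003) and Gribik, Hogan, and Pope (2007), compensates every unit, running or idle, for the profit it loses by following the dispatch. It selects the price that minimizes the total compensation. Schiro et al. (2016) discuss its counterintuitive features. Borokhov (2016, 2018) observed that CHP counts outputs that the system could never accept as lost opportunities. His modified CHP removes these outputs from the calculation and does not increase the uplift.

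These methods are usually compared with the offers held fixed, as are more recent proposals (Guo et al. 2026). The actual production cost, however, depends on the offers that a method induces. Borokhov (2016) left open whether removing the unattainable outputs restrains strategic bidding or encourages it. Existing strategic analyses treat special cases. Sioshansi and Nicholson (2011) and Duggan and Sioshansi (2019) derived equilibria for symmetric firms under make-whole payments. Sun and Wu (2020) computed the gain from misreporting under CHP for units of equal capacity facing truthful rivals. Milgrom and Watt (2022) obtained approximate efficiency and truthfulness in large markets with mechanisms that depart from the optimal allocation.

Auction theory measures the outcome of strategic bidding by the price of anarchy, the worst ratio of optimal to equilibrium welfare. Constant bounds are known for uniform price auctions (de Keijzer et al. 2013) and for mechanisms that maximize the declared welfare (Babaioff et al. 2014). They require preferences without complementarities, which excludes start-up costs. With complementarities, exact optimization combined with pay-as-bid or threshold payments has an unbounded price of anarchy, and the known remedy is to change the allocation to a greedy or randomized one (Lucier and Borodin 2010; Dütting and Kesselheim 2015). For example, Dütting, Kesselheim, and Tardos (2015) use randomized rounding to obtain the bound $16T(T+1)$ for $T$ packing constraints. This remedy is unavailable to an operator that must dispatch at least offered cost.

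In this paper, we show that the payments alone can provide the remedy. We assume a fixed load and a non-strategic backstop supply with a constant unit cost, and we measure welfare by the savings relative to the backstop. The results are as follows.

- In a single-period uninode market, the modified CHP has a price of anarchy of at most 6 if generators do not offer below cost. If a fixed share of the profit computed from each offer is returned to the load, the bound is 4 with no condition on the offers. The bounds allow any number of generators, correlated private costs, and uncertain load.
- Both ingredients of the method matter. Ordinary CHP has an unbounded price of anarchy as soon as capacities may exceed the load, however slightly. With inflexible units, so does every non-confiscatory method that pays nothing to idle units, provided that below-cost offers are excluded or the menus of offers are finite.
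- In a uninode market with $T$ periods, under either of the two conditions in the first item, the price of anarchy of the modified CHP has order $T^2$. A price floor reduces it to order $T$, which no method that reproduces marginal pricing can improve. The bounds with the floor extend to networks.

To our knowledge, these are the first such guarantees for a uniform price with uplifts, exact least cost dispatch, and general non-convex costs.

The upper bounds follow the smoothness method of Roughgarden (2015) and Syrgkanis and Tardos (2013). Deviating to a fixed fraction of one's own value, which handles correlated information, is a device of Lucier and Paes Leme (2011) and Babaioff et al. (2014). Mixing a payment rule with pay-as-bid appears in the hybrid auction of Syrgkanis and Tardos (2013). The new step is to bound both the price and the total compensation by the savings of the actual, non-convex dispatch.

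Section 2 sets up the market and the bidding game. Section 3 proves the bounds on prices and profits, and Section 4 derives the efficiency guarantees. Section 5 states the negative results, which are proved by the examples of Section 6. Sections 7 and 8 contain the discussion and conclusion. Two proofs are deferred to the Appendix.

## 2. The market and the pricing methods

### 2.1 The centralized dispatch problem

Power is traded as $m$ products, indexed by $t$, one for each period and node. The load is fixed. Any part of it can be covered by a backstop, such as imports, regulated units, or paid curtailment. One unit of product $t$ supplied by a generator displaces backstop supply that costs $P_t\ge0$.

Let $K\subset R^m_+$ be the set of total generator outputs that the system can accept. We assume that $K$ is compact and convex, that $0\in K$, and that $\kappa_t=\max\{z\mid ze_t\in K\}>0$ for every coordinate vector $e_t$. Define the *size* of $x\ge0$ as $|x|=\sum_t x_t/\kappa_t$, and let $r$ be an integer such that $|x|\le r$ on $K$. By convexity,

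$$x\ge0,\quad |x|\le1\quad\Rightarrow\quad x\in K. \qquad (1)$$

We call $K$ *monotone* if $0\le y\le x\in K$ implies $y\in K$. In that case one may take $r=m$. A uninode market with loads $d_1,\dots,d_T$ has $K=\prod_t[0,d_t]$ and $r=T$. Lossless radial and transport networks, with the backstop available at each load, are monotone by flow decomposition. A meshed DC network need not be.

Generator $i\in I$ has a compact set of output schedules $X_i\subset R^m_+$ containing $0$. Its true cost $C_i\ge0$ is bounded and lower semicontinuous, with $C_i(0)=0$. Commitment variables are minimized out, so start-up costs, minimum output limits, ramping limits, and minimum up times are all allowed. An *offer* is a lower semicontinuous function $B_i:X_i\to[0,+\infty]$ with $B_i(0)=0$. The value $+\infty$ withholds a schedule, and a unit *withdraws* by withholding all nonzero schedules. The true and declared savings are

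$$v_i(x)=P\cdot x-C_i(x),\qquad s_i(x)=P\cdot x-B_i(x).$$

The *attainable set* of generator $i$ is $A_i=X_i\cap K$. Minimizing the offered cost, backstop included, amounts to solving

$$W=\max\Big\{\sum_i s_i(x_i)\ \Big|\ x_i\in A_i\ \forall i\in I,\ \sum_i x_i\in K\Big\}. \qquad (2)$$

For monotone $K$, the condition $x_i\in K$ follows from $\sum_i x_i\in K$. For other $K$ it is an assumption of our model: only schedules that the system could accept on their own are considered.

Let $x^*$ be the selected solution of (2), and let $S=\sum_i v_i(x_i^*)$ be its true savings. We write $S^{opt}$ for the value of (2) with $v_i$ in place of $s_i$. We write $W_J$ for the value of (2) when only the generators in $J$ take part, and $W_{-i}$ for $W_{I\setminus\{i\}}$. Clearly $0\le W_J\le W$, and $s_i(x)\le W$ for all $x\in A_i$.

### 2.2 The prices and payments

We write the market price as $p=P-q$ with $q\ge0$, and define

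$$\pi_i(q)=\max_{x\in A_i}[s_i(x)-q\cdot x],\qquad h(q)=\max_{x\in K}q\cdot x,\qquad D(q)=h(q)+\sum_i\pi_i(q). \qquad (3)$$

Thus $\pi_i(q)\ge0$ is the largest attainable profit at the price $p$, computed from the offer. We have

$$D(q)-W=\sum_i\big[\pi_i(q)-\big(p\cdot x_i^*-B_i(x_i^*)\big)\big]+\Big[h(q)-q\cdot\sum_i x_i^*\Big].$$

This is the total uplift, the last term being the part due to the backstop and the network. The function $D$ is continuous and coercive on $q\ge0$. We compare three methods.

- The *modified CHP* selects a minimizer of $D$ over $q\ge0$.
- *CHP* does the same with $X_i$ in place of $A_i$ in (3).
- The *floored modified CHP*, which we introduce here, minimizes $D$ over

$$0\le q_t\le\bar q_t=2W/\kappa_t,\quad\forall t. \qquad (4)$$

Ties in the dispatch and in the price may be broken by any measurable rule.

Borokhov (2016) treats $K=[0,d]$ and costs made of a start-up cost and a convex variable cost. He truncates the capacities at $d+\varepsilon$ and lets $\varepsilon\to+0$. When the backstop is entered in his model as a unit with cost $Pg$ and capacity above $d$, his prices do not exceed $P$, and his dual objective converges locally uniformly to $Pd-D(q)$. Hence each of his limiting prices is a modified CHP price in our sense.

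Generator $i$ follows the dispatch and is paid $B_i(x_i^*)+\theta\pi_i(q)$, where $0<\theta\le1$ is fixed. For $\theta=1$ this is the usual sum of energy revenue and uplift. For $\theta<1$ the amount $(1-\theta)\pi_i(q)$ is charged back and returned to the load. The charge is non-confiscatory. It depends only on the offers, so it does not affect the incentive to follow the dispatch. The true profit of generator $i$ and the savings of the load are

$$U_i=v_i(x_i^*)-s_i(x_i^*)+\theta\pi_i(q),\qquad R=W-\theta\sum_i\pi_i(q),\qquad\text{so that}\quad S=\sum_iU_i+R. \qquad (5)$$

### 2.3 The bidding game

Put $\alpha=1/(1+\theta)$ and $(a)_+=\max(a,0)$. The *markup offer* of generator $i$ is

$$M_i(x)=C_i(x)+(1-\alpha)(v_i(x))_+=\max\{C_i(x),\ \alpha C_i(x)+(1-\alpha)P\cdot x\}. \qquad (6)$$

It is never below cost and requires no knowledge of the rivals or the load. If $C_i$ is convex, or has the form used by Borokhov (2016), then so does $M_i$. For our upper bounds, the market may restrict offers in any way that leaves $M_i$ admissible.

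The sets $K$ and $X_i$, the costs, and the offers may be random with any joint distribution. We assume that the sets and true costs are uniformly bounded and that $P$ and $r$ are fixed. We call the distribution an *equilibrium* if

$$E\,U_i(B_i,B_{-i})\ge E\,U_i(M_i,B_{-i}),\quad\forall i\in I. \qquad (7)$$

Every pure, mixed, correlated, or coarse correlated equilibrium satisfies (7). So does every Bayes–Nash equilibrium, under any information structure in which each generator knows its own cost function. The *price of anarchy* is the supremum of $E\,S^{opt}/E\,S$ over the markets and equilibria under consideration.

For $\theta=1$ we will use the condition

$$E\,W\le E\,S. \qquad (8)$$

It says that the offered cost of the dispatched schedules is, in total and on average, at least their true cost. It holds if nobody offers below cost, and it does not restrict offers for schedules that are not dispatched. Some condition of this kind is needed even in a second price auction (Babaioff et al. 2014).

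## 3. Bounds on the prices and profits

Let $e=(1/\kappa_1,\dots,1/\kappa_m)$, so that $|x|=e\cdot x$.

*Proposition 1*:

(a) If $y_i\in A_i$ for $i\in J$ and $\sum_{i\in J}|y_i|\le r$, then $\sum_{i\in J}s_i(y_i)\le(2r-1)W_J$.

(b) Let $\lambda>0$ and $D(q+\lambda e)\ge D(q)$. If $y_i$ attains $\pi_i(q+\lambda e)$ for each $i$, then $\sum_i|y_i|\le r$. This also holds for CHP.

*Proof.* (a) Start with one group for each $y_i$, and merge two groups whenever their combined size is at most 1. Each final group is feasible on its own, either because it is a single attainable schedule or by (1). Its declared savings are therefore at most $W_J$. If there are $k\ge2$ final groups, any two have combined size above 1, so $r>k/2$. Thus $k\le2r-1$ in all cases.

(b) We have $\pi_i(q)\ge\pi_i(q+\lambda e)+\lambda|y_i|$ and $h(q+\lambda e)\le h(q)+\lambda r$. Hence $0\le D(q+\lambda e)-D(q)\le\lambda(r-\sum_i|y_i|)$. ■

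The efficiency guarantees use only two properties of a price. It must not lie too far below the backstop cost, and it must not generate too much profit:

$$q_t\kappa_t\le cW\quad\forall t,\qquad\qquad\sum_i\pi_i(q)\le c'W. \qquad (9)$$

*Proposition 2*: For every profile of offers:

(a) the floored modified CHP satisfies (9) with $c=2$ and $c'=2r-1$;

(b) the modified CHP satisfies (9) with $c=c'=2r+1$;

(c) if $m=1$, or if $\min_{q\ge0}D(q)=W$, the two methods have the same set of prices.

*Proof.* In the Appendix.

By (c), the floor changes nothing in a single-period uninode market, or in any market where the modified CHP gives zero uplift.

We next show that the markup offer secures a profit whatever the rivals do. Put $\gamma=1$ if $K$ is monotone and $\gamma=2r-1$ otherwise.

*Proposition 3*: Suppose that the first inequality in (9) holds for every profile of offers. Then, for all $B_{-i}$ and all $y\in A_i$,

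$$U_i(M_i,B_{-i})\ge\theta\,\big(\alpha v_i(y)-c\gamma|y|W_{-i}\big)_+. \qquad (10)$$

*Proof.* Let $x'$, $W'$, and $q'$ be the dispatch, its declared savings, and the price variable at $(M_i,B_{-i})$. Under the markup offer, $s_i=\alpha v_i$ where $v_i\ge0$ and $s_i=v_i$ elsewhere. Hence $v_i-s_i=\theta(s_i)_+$. With $\sigma=(s_i(x_i'))_+$, Eq. (5) gives

$$U_i(M_i,B_{-i})=\theta\,[\sigma+\pi_i(q')]\ge0.$$

We may therefore assume that $v_i(y)\ge0$.

If $K$ is monotone, the schedules $x_j'$, $j\ne i$, are feasible without generator $i$. In general their total size is at most $r$, so Proposition 1(a) applies to them. In either case,

$$W'\le\sigma+\gamma W_{-i}.$$

If $c|y|\le1$, then $q'\cdot y\le c|y|W'\le\sigma+c\gamma|y|W_{-i}$. Since $\pi_i(q')\ge\alpha v_i(y)-q'\cdot y$, we obtain (10).

If $c|y|>1$, we use $W'\ge s_i(y)=\alpha v_i(y)$. It gives $\sigma\ge\alpha v_i(y)-\gamma W_{-i}\ge\alpha v_i(y)-c\gamma|y|W_{-i}$, and (10) follows again. ■

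The two cases correspond to two sources of profit. A large unit can displace its rivals by itself and earn its markup. A small unit may be unable to enter the dispatch alone, but it is compensated for the opportunity.

## 4. The efficiency of equilibria

*Theorem 1*: In the market of Section 2, define $N$ as follows.

| Pricing method | System constraints | $N$ |
|---|---|---|
| Floored modified CHP | monotone $K$ | $4r-1$ |
| Floored modified CHP | any $K$, schedules restricted to $A_i$ | $4r^2-1$ |
| Modified CHP | monotone $K$ | $(r+1)(2r+1)$ |

(a) If $\theta=1/N$, then $R\ge0$ for all offers, and every equilibrium satisfies $E\,S^{opt}\le(N+1)\,E\,S$.

(b) If $\theta=1$, then every equilibrium with property (8) satisfies $E\,S^{opt}\le2N\,E\,S$.

*Proof.* With the constants of Proposition 2, each row has $N=c\gamma r+c'$. For each realization, apply (10) to schedules $y_i$ that attain $S^{opt}$. Since $\sum_i|y_i|\le r$ and $W_{-i}\le W$, summing and using (7) gives

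$$\sum_iE\,U_i\ge\theta\alpha\,E\,S^{opt}-\theta c\gamma r\,E\,W.$$

By (5) and (9), $R\ge(1-\theta c')W$. This is nonnegative when $\theta=1/N$. Adding $E\,R$ to both sides, we obtain

$$\frac{\theta}{1+\theta}\,E\,S^{opt}\le E\,S+(\theta N-1)\,E\,W. \qquad (11)$$

For $\theta=1/N$ the last term vanishes, which gives (a). For $\theta=1$, condition (8) bounds the right side by $N\,E\,S$, which gives (b). ■

If the inequalities (7) hold only up to errors with sum $\eta$, the same proof adds $(1+1/\theta)\eta$ to both bounds. The theorem therefore also covers the time averages of no-regret learning.

For the single-period uninode market we obtain the following.

*Corollary 1*: Let $m=1$, and let the market use the modified CHP. Then $R\ge0$ for all offers and all $\theta$. In every equilibrium:

- if $\theta=1/3$, then $E\,S^{opt}\le4\,E\,S$;
- more generally, if $1/3\le\theta<1$, then $E\,S^{opt}\le\frac{2(1+\theta)}{1-\theta}\,E\,S$;
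- if $\theta=1$ and (8) holds, then $E\,S^{opt}\le6\,E\,S$.

*Proof.* By Proposition 2(c), the first row of the table applies with $r=1$, $c'=1$, and $N=3$. Thus $R\ge(1-\theta)W\ge0$, and the last item is Theorem 1(b). By (7) and (10), $E\,U_i\ge0$ for all $i$, so $E\,S\ge(1-\theta)E\,W$. Substituting this in (11) gives the first two items. ■

With enough competition, a fixed part of the savings reaches the load. Let $m=1$ and $\theta=1/3$, and suppose that there are $k\ge5$ disjoint groups of generators, each able to achieve $S^{opt}$ by itself. Apply (10) in each group and use $R\ge\frac23W$. This gives $E\,S^{opt}-E\,R\ge\sum_iE\,U_i\ge k(\frac14E\,S^{opt}-E\,R)$, that is,

$$E\,R\ge\frac{k-4}{4(k-1)}\,E\,S^{opt}.$$

For pure equilibria of the method without a charge, we can determine the constant exactly.

*Proposition 4*: Let $m=1$ and $\theta=1$, let the costs and load be commonly known, and let the admissible offers be all $B_i\ge C_i$. Then every pure Nash equilibrium under the modified CHP satisfies $S^{opt}\le3S$. Over the technologies of Section 2.1, the constant 3 cannot be lowered.

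*Proof.* In the Appendix.

## 5. Comparison with the other pricing methods

The modified CHP pays idle units, and it disregards unattainable outputs. Neither feature can be dropped.

*Theorem 2*: Consider single-period uninode markets with $d=P=1$.

(a) For every $G>1$ and every integer $n\ge2$, there is a market with zero minimum output limits and capacities at most $G$ in which CHP has a pure Nash equilibrium with $S^{opt}=nS$. The production cost in this equilibrium is $G$ times the least cost. No offer in it is below cost, and it is an equilibrium against all offers for every $\theta$.

(b) Take any method that dispatches according to (2), pays each running unit at least its offered cost, and pays zero to idle units. For every $n\ge3$, there is a market with inflexible units that has a Nash equilibrium with $S^{opt}=\frac n2S$. This holds, with a pure equilibrium, if the admissible offers are all $B_i\ge C_i$. It also holds, with a mixed equilibrium, for any finite menus of offers that contain the truthful offer and withdrawal.

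*Proof.* See Examples 1 and 2. ■

Part (b) covers pay-as-bid pricing, the Vickrey–Clarke–Groves mechanism, the method of O'Neill et al. (2005), and any uniform price supplemented only by make-whole payments. Part (a) with $G=1+\varepsilon$ shows that truncating capacities at $d+\varepsilon$ gives an unbounded price of anarchy for each fixed $\varepsilon>0$. The limit $\varepsilon\to+0$ in the definition of the modified CHP is therefore essential.

The next result shows that the dependence on the number of periods in Theorem 1 has the right order, both with and without the floor. We say that a method *reproduces marginal pricing* if, whenever all offers are convex, it dispatches according to (2) and pays $B_i(x_i^*)+\theta\pi_i(q)$ for some $q\ge0$ with $D(q)=W$. Both versions of the modified CHP do so in uninode markets, by convex duality and Proposition 2(c).

*Theorem 3*: Consider uninode markets with $T$ periods, and fix any $\theta$.

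(a) For every method that reproduces marginal pricing, there is a market with convex costs and convex admissible offers that has a pure Nash equilibrium with $S^{opt}=TS$.

(b) For even $T\ge8$, there is a market in which the modified CHP without the floor has a pure Nash equilibrium, against all offers, with $S^{opt}\ge\frac{T^2}{12}S$.

In both cases $S>0$ and no equilibrium offer is below cost.

*Proof.* See Examples 3 and 4. ■

## 6. Examples

Each example uses duplicate units that compete their profits away, a standard way of building inefficient equilibria (see Hartline, Hoy, and Taggart 2023). Every unit has nonnegative profit at the stated offers. In Examples 1, 3, and 4, it therefore suffices to show that no deviation earns a positive profit.

*Example 1.* Let $d=P=1$, and put

$$p_0=\frac{n-1}{nG-1},\qquad\rho=\frac{p_0}{n},\qquad\delta=\frac{1-p_0}{n}.$$

Then $0<p_0<1$, $\rho+\delta=1/n$, and $Gp_0=1-\delta$. All units have zero variable cost and zero minimum output.

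| Type | Number of units | Capacity | Start-up cost | Offered start-up cost |
|---|---|---|---|---|
| I | at least 2 | $G$ | $1-\delta$ | $1-\delta$ |
| II | at least 2 | $1-\rho$ | $1-1/n$ | $1-1/n$ |
| III | at least $n$ | $1/n$ | $\rho$ | $1$ |

Let unit $i$ switch to an arbitrary offer $B_i$ and supply $y\le1$. Among its rivals, type III units have no positive declared savings. A unit of type I or II has positive savings only at outputs above $1/2$, so at most one of them contributes. A truthful type II unit is always available, and it does at least as well as a type I unit. The best savings of the rivals are therefore $(\delta-(y-\rho)_+)_+$. It follows that $x_i^*$ maximizes $\varphi(y)-B_i(y)$ over $A_i$, where

$$\varphi(y)=\begin{cases}y,&0\le y\le\rho,\\ \rho,&\rho\le y\le1/n,\\ y-\delta,&1/n\le y\le1.\end{cases}$$

Checking the three pieces gives $\varphi(y)\ge p_0y$. Also, $\varphi$ is non-decreasing, and at the largest attainable output of each type it equals the true start-up cost of that type. Hence

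$$p_0y\le\varphi(y)\le C_i(y),\quad\forall y\in A_i. \qquad (12)$$

Let $p=1-q$ be a CHP price after the deviation, and let $\lambda>0$. By Proposition 1(b), profit-maximizing outputs $y_j$ at the price $p-\lambda$ sum to at most 1. In particular, $y_i\in A_i$. A truthful type I unit would choose $G>1$ at any price above $p_0$, so $p-\lambda\le p_0$. Therefore

$$\pi_i(q+\lambda)\le p_0y_i-B_i(y_i)\le\varphi(y_i)-B_i(y_i)\le\varphi(x_i^*)-B_i(x_i^*).$$

Letting $\lambda\to+0$, we see that unit $i$ is paid at most $\varphi(x_i^*)\le C_i(x_i^*)$. So the stated offers form an equilibrium.

In this equilibrium $S=\delta$, and the production cost is $1-\delta=Gp_0$. By (12), no dispatch costs less than $p_0$, and $n$ units of type III achieve this cost. Thus $S^{opt}=1-p_0=n\delta$, which proves Theorem 2(a). Adding more competitors of any of the three types does not remove the equilibrium.

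For $n=10$ and $G=2$, the unattainable capacity of type I holds the CHP price at $9/19$, which is the average cost of type III at full output. Under the modified CHP the price is $171/181$, set by type II, and a type III unit strictly gains by revealing its cost.

*Example 2.* Let $d=P=1$. Two inflexible units have $X_i=\{0,1\}$ and cost $1-2/n$. Another $n$ units have $X_i=[0,1/n]$ and zero cost, and they withdraw.

If below-cost offers are excluded, let the inflexible units be truthful. With finite menus, restrict both of them to offers not above their cost, and take a mixed Nash equilibrium of this finite two-player game. In both cases each inflexible unit has nonnegative expected profit, because the truthful offer is available. An offer above cost loses to the other inflexible unit and earns zero.

A small unit cannot run together with an inflexible one. Alone, it can declare savings of at most $1/n<2/n$. It therefore stays idle and earns zero whatever it offers. We have an equilibrium with $S=2/n$ and $S^{opt}=1$, which proves Theorem 2(b).

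*Example 3.* This is a convex version of the familiar contest between a bundle bidder and single-item bidders (Hassidim et al. 2011). Let $d_t=P_t=1$. Two flat units can produce $(z,\dots,z)$, $0\le z\le1$, at cost $(T-1)z$, and both are truthful. For each period $t$, one unit can produce up to 1 in that period alone at zero cost, and these units withdraw. Thus $S=1$ and $S^{opt}=T$.

After any convex deviation, $D(q)=W$ implies that each dispatched schedule maximizes declared profit and that $q_t=0$ in every period in which the backstop runs. In particular, unit $i$ is paid at most $p\cdot x_i^*$.

If the deviating unit runs, some truthful flat unit is below its capacity, so $\sum_tq_t\ge1$. A deviating flat unit is then paid at most its cost. If the deviating unit is the one for period $t$, the backstop runs in all other periods. Then $q_t\ge1$ and $p_t\le0$. No deviation is profitable, which proves Theorem 3(a).

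*Example 4.* Let $T=2k$ with $k\ge4$, $d_t=1$, and $P_t=k$. Call the first $k$ periods early and the others late. Each unit has a single nonzero schedule. We specify its true savings, and the implied costs are nonnegative.

- There are $k$ units of type I, each with savings 1. The $j$-th produces 1 in early period $j$, $1/(4k)$ in each other early period, and $2/k$ in each late period.
- There are two units of type II, each with savings $3/2$. They produce 1 in every period.
- For each late period there are $k$ units of type III, each with savings $1/2$. They produce $1/k$ in that period only.

Types I and II are truthful, and type III withdraws. No two offered schedules fit together, so $S=3/2$, while $S^{opt}\ge k^2/2$.

Let unit $i$, with schedule $y$, deviate by declaring savings $z$. Put $a=1/2$ for type III and $a=3/2$ otherwise, so that $v_i(y)\le a$. A type III schedule fits with one type I schedule and with no type II schedule. Hence, for every type, the unit runs only if $z\ge a$ and is idle only if $z\le a$. By (5), it remains to prove that $\pi_i(q)\le(z-a)_+$.

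By linear programming duality, $\min D$ is the value of the relaxation of (2) in which schedules can be accepted fractionally. The rivals of $i$ alone achieve $k/2$ in this relaxation. Indeed, accept $k-1$ truthful type I units, each at the level $k/(2k-2)\le2/3$. This uses exactly 1 in each late period and at most $2/3+1/8$ in each early one. Weak duality for the rivals now gives $D(q)\ge\pi_i(q)+k/2$.

Suppose that $\pi_i(q)>0$. By complementary slackness, $y$ is fully accepted in the relaxation. So $D(q)=z+V$, where $V$ is the best fractional savings of the rivals alongside $y$. Therefore $\pi_i(q)\le z+V-k/2$.

For types I and II, $y$ fills a period that every offered schedule uses, so $V=0$. For type III, each rival's offered schedule saves at most $k/2$ per unit of output in the period of $y$, so $V\le\frac k2(1-\frac1k)$. In both cases $\pi_i(q)\le z-a$. This proves Theorem 3(b).

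## 7. Discussion

Payments to idle units are usually justified as a way to stop those units from producing against instructions, which penalties could also achieve. Theorems 1 and 2 give these payments a second role. A group of cheap units may be useful only together, so that no member can change the dispatch alone. Compensation for lost profit rewards each member for making a competitive offer before the others do.

This reward works only if the price reflects the cost of the dispatch that the group would replace. Under CHP, an output that can never be supplied can depress the price and remove the reward. The modified CHP prevents this in a single period, and the floor extends the protection to several periods.

A common objection to these payments is that a unit may tailor its offer to collect uplift without running. Our results do not say that such offers disappear. They are permitted in the equilibria of Theorem 1, and the guarantee holds in spite of them.

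The results have limits. They bound the fraction of savings retained, not the ratio of production costs. They are therefore most informative when the backstop is a real alternative supply, and weak when $P$ is far above all costs. The charge in Theorem 1(a) is large for long horizons, although part (b) needs no charge. We have not treated price-sensitive load, storage, units that cannot shut down, or schedules that are feasible only with counterflow from other generators. We do not know whether the constants 4 and 6, or the order $r^2$ for non-monotone networks, are the best possible.

## 8. Conclusion

We considered fixed load markets with least cost dispatch and a backstop of constant unit cost. In the single-period uninode case, the modified CHP retains a constant fraction of the optimal savings in every equilibrium, provided that the dispatched offers are not below cost on average or that a share of the declared profits is returned to the load. CHP gives no such guarantee, and neither do the non-confiscatory methods that leave idle units unpaid. With $T$ periods, a price floor gives a guarantee of order $1/T$ under the corresponding provisos. This is the best order compatible with marginal pricing in convex markets.

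## Appendix

*Proof of Proposition 2*: We first show that $\sum_i\pi_i(\bar q)\le W$. If $W=0$, then $s_i\le0$ on $A_i$ and all $\pi_i$ vanish. Let $W>0$. For each $i$ with $\pi_i(\bar q)>0$, choose a maximizer $y_i$, so that $s_i(y_i)>\bar q\cdot y_i=2W|y_i|$.

A feasible family of these schedules has savings at most $W$, so its size is below $1/2$. In particular, each $|y_i|<1/2$. Add the schedules one at a time. At each step the size is below 1, so the family is feasible by (1), and its size is again below $1/2$. Thus the whole family is feasible, and $\sum_i\pi_i(\bar q)\le\sum s_i(y_i)\le W$.

Since $h(\bar q)\le2rW$, a price selected by either method satisfies

$$h(q)+\sum_i\pi_i(q)\le D(\bar q)\le(2r+1)W. \qquad (13)$$

Together with $h(q)\ge q_t\kappa_t\ge0$ and $\pi_i\ge0$, this proves (b).

For (a), the first inequality in (9) is (4). If $q_t=\bar q_t$ for some $t$, then $h(q)\ge2W$, and (13) gives the second inequality. Otherwise $q+\lambda e$ satisfies (4) for small $\lambda>0$. By Proposition 1(b), maximizers $y_i$ at $q+\lambda e$ have total size at most $r$. Proposition 1(a) then gives

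$$\sum_i\pi_i(q+\lambda e)\le\sum_is_i(y_i)\le(2r-1)W,$$

and we let $\lambda\to+0$.

For (c), it suffices to show that every minimizer $q\ge0$ of $D$ satisfies (4). If $D(q)=W$, then $q_t\kappa_t\le h(q)\le W$. Now let $m=1$, $K=[0,d]$, and $q>0$. Take $0<q'<q$ and maximizers $y_i$ at $q'$. Then

$$0\le D(q')-D(q)\le(q-q')\Big(\sum_iy_i-d\Big),\qquad\text{so}\quad\sum_iy_i\ge d. \qquad (14)$$

Any family of numbers in $[0,d]$ with sum at least $d/2$ has a subfamily with sum in $[d/2,d]$. Either one member is at least $d/2$, or we add members until the sum first reaches $d/2$. Such a subfamily of the $y_i$ is feasible, and $s_i(y_i)\ge q'y_i$. Hence $W\ge q'd/2$, and we let $q'\to q$. ■

*Proof of Proposition 4*: Fix a pure equilibrium and outputs $y_i$ that attain $S^{opt}$. We claim that $U_i\ge v_i(y_i)-2Wy_i/d$ for every $i$. Note that $U_i\ge0$, since withdrawal is admissible.

Suppose that $y_i\le d/2$, and let $i$ offer only the output $y_i$, at its true cost. Let $q$ be the resulting price variable. For any $0<q'<q$, (14) shows that the rivals' maximizers at $q'$ sum to at least $d/2$. The subfamily argument above, applied to the rivals, gives $qd\le2W_{-i}\le2W$. So the deviation earns $\pi_i(q)\ge v_i(y_i)-2Wy_i/d$.

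Suppose that $y_i>d/2$. If $v_i(y_i)\le W$, the claim follows from $U_i\ge0$. Otherwise let $i$ offer only $y_i$, with declared savings $z\in(W,v_i(y_i)]$. It is dispatched and earns at least $v_i(y_i)-z$. Letting $z\to W$ proves the claim.

By Corollary 1, $R\ge0$, so $S\ge\sum_iU_i\ge S^{opt}-2W$. Since $B_i\ge C_i$, we have $W\le S$. Thus $S^{opt}\le3S$.

For tightness, let $0<\delta<1/2$, $d=1$, and $P=1/\delta$. Unit 1 has $X_1=\{0,\delta,1/2+\delta\}$ and true savings 1 at both positive outputs. Units 2 and 3 have the single positive output $(1-\delta)/2$, with true savings $(1-\delta)/(1+2\delta)$. Let unit 1 offer only its larger output, at cost, and let the others withdraw.

Whatever unit 1 offers, $q=0$ and its profit is $v_1(x_1^*)\le1$. The stated offer attains this bound.

If unit 2 enters, it declares savings below 1 and does not fit with unit 1, so it stays idle. If $\pi_2(q)>0$, then $q<2/(1+2\delta)$, and hence $\pi_1(q)>0$. The slope of $D$ at $q$ would then be $1-(1/2+\delta)-(1-\delta)/2<0$, which contradicts optimality. So unit 2 earns zero, and likewise unit 3.

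This equilibrium has $S=1$, while $S^{opt}=1+2(1-\delta)/(1+2\delta)$ tends to 3 as $\delta\to+0$. ■
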